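\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eb}{\mathsf{eb}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Fluid queues with temporary assistance:\\ a last-exit proof of the exponential bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two fluid buffers, each fed by $N$ exponential ON-OFF sources, share an output capacity in a proportion set by the level of Buffer~1. For the stable system, Latouche, Nguyen and Palmowski bound the stationary tail of Buffer~2 between two multiples of $e^{-\eta x}$, where $\eta$ solves an eigenvalue equation. We give a short direct proof of these bounds, with the same constants, whenever that equation has a solution, that is, whenever the constants are defined. The proof integrates one pathwise change of variables against two measures. It uses no time reversal, generator or martingale.

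Separately, we show that the equation does not always have a solution, and we determine exactly when it does.
\end{abstract}

\section{Introduction}

Fluid queues with a common server describe processors and communication links that divide their capacity between classes of work. Aggarwal \emph{et al.}~\cite{aggarwal} study a processor that switches between two classes when the workload of the first crosses a threshold. Mahabhashyam \emph{et al.}~\cite{maha} let both classes be served below the threshold, and Latouche, Nguyen and Palmowski~\cite{lnp} allow $N$ ON-OFF sources in each class. The difficult part of these models is Buffer~2, whose capacity depends on the level of Buffer~1. The theorem of~\cite{lnp} states that, in the stable system, its level $Y(t)$ satisfies
\[
K_*e^{-\eta x}\le \lim_{t\to\infty}P(Y(t)>x)\le K^*e^{-\eta x},
\]
where $\eta$ is the root of an eigenvalue equation and $K_*$, $K^*$ are built from the corresponding eigenvector.

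The proof in~\cite{lnp} treats the capacity taken by Buffer~1 as a semi-Markov \emph{compensating source}, following~\cite{elwalid,maha}, and then quotes the bounds of Gautam \emph{et al.}~\cite{gkpr} for semi-Markov inputs. Those bounds belong to a line of work that starts with Kingman~\cite{kingman} and Ross~\cite{ross}, and which Palmowski and Rolski~\cite{pr} extend to general ON-OFF sources. The usual method is to reverse time, make the sources Markovian with supplementary variables, obtain an exponential martingale from the generator, and stop it at a first passage time, often after a change of measure. Later treatments of related models also rest on martingales or on first passage under a new measure (see~\cite{cps,cp,cmr}). In discrete time, Liu \emph{et al.}~\cite{lnt} use integral inequalities instead.

We work forward in time, on a fixed interval $[0,t]$. Each level below the content of the buffer at time $t$ is matched with the last instant at which the net input left the corresponding height. This is a change of variables in an ordinary integral. We integrate it against the stationary law $\PP$ of the sources and against an exponentially weighted version $\QQ$, and the same functional appears both times. The theorem follows by bounding $d\QQ/d\PP$: the numerator of $K_*$ and $K^*$ is the mass of $\QQ$, and the denominators are the extreme values of this density on paths that start upward. Nothing is needed from~\cite{gkpr} or from the matrix-analytic part of~\cite{lnp}.

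Both ingredients have classical origins. The measures come from the cycle formula for regenerative processes~\cite[Chapters~VI and~VII]{asmussen}, weighted as in the construction of invariant measures for nonnegative kernels~\cite{nummelin}. Decomposing a queue at a last exit time is the idea of Bene\v{s}~\cite{benes}, applied to fluids by Norros \emph{et al.}~\cite{norros}. Our contribution is to combine them into a proof of the two-sided bound.

Section~\ref{sec:model} describes the model. We construct the two measures in Section~\ref{sec:source} and prove the theorem in Section~\ref{sec:b2}. Section~\ref{sec:eta}, which the proof does not use, concerns the existence of $\eta$. It is asserted in~\cite{lnp} that $\eta$ always exists; we give a necessary and sufficient condition, and a stable system for which it fails.

\section{Reference model}\label{sec:model}

For $k=1,2$, Buffer~$k$ has infinite size and is fed by $N$ sources. Each switches on at rate $\beta_k$, switches off at rate $\alpha_k$, and emits fluid at rate $R_k$ while on. All $2N$ sources are independent, and $\varphi_k(t)$ is the number of sources of Buffer~$k$ that are on. The levels are $X(t)$ and $Y(t)$. Given a threshold $x^*>0$ and a capacity $c=c_1+c_2$ with $c_1,c_2>0$, the output rate of Buffer~1 is
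\[
a(t)=\begin{cases}
\min\{R_1\varphi_1(t),c_1\} & \text{if } X(t)=0,\\
c_1 & \text{if } 0<X(t)<x^*,\\
\min\{\max\{R_1\varphi_1(t),c_1\},c\} & \text{if } X(t)=x^*,\\
c & \text{if } X(t)>x^*,
\end{cases}
\]
and Buffer~2 has capacity $c-a(t)$. We write
\begin{equation}\label{eq:S}
r(t)=a(t)+R_2\varphi_2(t)-c,\qquad S(t)=\int_0^t r(u)\,du,\qquad L(t)=S(t)-\min_{0\le u\le t}S(u).
\end{equation}
Thus $S$ is the net input of Buffer~2, and $Y=L$ if $Y(0)=0$.

The standing assumptions are those of~\cite{lnp}: $NR_k>c$, the ratios $c_k/R_k$ and $c/R_k$ are not integers, and the system is positive recurrent, which amounts to
\begin{equation}\label{eq:stable}
\frac{NR_1\beta_1}{\alpha_1+\beta_1}+\frac{NR_2\beta_2}{\alpha_2+\beta_2}<c.
\end{equation}
The system regenerates on entering the state with both buffers empty and all sources off, where it stays for an exponential time. A regenerative process whose cycle length has a density and a finite mean converges in total variation, to a limit that does not depend on the delay~\cite[Section~VI.1]{asmussen}. Hence $\lim_{t\to\infty}P(Y(t)>x)$ is the same for every initial distribution.

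\paragraph{The compensating source.}
The \emph{boundary states} of $(X,\varphi_1)$ are the pairs $(0,n)$ and $(x^*,n)$. The states $(0,n)$ with $n>\lceil c_1/R_1\rceil$ are never entered, and we denote by $\B$ the set of the others.\footnote{The states never entered are kept in~\cite{lnp}. They have $h_i=p_i=0$ in the notation below, so they add nothing to $H_c$, and only terms of the form $0/0$ to the extrema in Theorem~\ref{thm:main}. Giving such terms any value can only weaken the bounds.} Let $A(t)$ be the last boundary state visited up to time $t$. Then $a(t)=\dot a_{A(t)}$, where $\dot a_i\in[0,c]$ is the output rate in the boundary state $i$.

By the strong Markov property, $A$ is a semi-Markov process on $\B$, independent of the sources of Buffer~2. With $\sigma$ its first jump time, put
\[
\Omega_{ij}(y)=P_i(\sigma\le y,\ A(\sigma)=j),\qquad \Omega_{ij}=\Omega_{ij}(\infty),\qquad \tau_i=E_i\sigma .
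\]
The sojourn times are positive, and their means are finite by positive recurrence. The matrix $\Omega$ has zero diagonal, and it is irreducible because every state of $\B$ communicates with $(0,0)$. We denote its stationary vector by $\omega$ and set $p_i=\omega_i\tau_i/\sum_j\omega_j\tau_j$.

\paragraph{The decay rate.}
For $v>0$, the effective bandwidth of one source of Buffer~$k$ is
\[
\eb_k(v)=\frac{R_kv-\alpha_k-\beta_k+\sqrt{(R_kv-\alpha_k-\beta_k)^2+4\beta_kR_kv}}{2v}.
\]
Equivalently, it is the root $b\in(0,R_k)$ of $v=\alpha_k/(R_k-b)-\beta_k/b$. For this $b$,
\begin{equation}\label{eq:rho}
\beta_k+vb=\beta_k\rho_k(v),\qquad \alpha_k-v(R_k-b)=\frac{\alpha_k}{\rho_k(v)},\qquad\text{where } \rho_k(v)=\frac{\alpha_kb}{\beta_k(R_k-b)}.
\end{equation}
Define the matrix $\Phi(v,b)$ by
\[
\Phi_{ij}(v,b)=\int_0^\infty e^{v(\dot a_i-b)y}\,d\Omega_{ij}(y),\qquad i,j\in\B,
\]
and, when it is finite, let $\chi(\Phi(v,b))$ be its Perron eigenvalue. The decay rate $\eta>0$ is specified by
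\begin{equation}\label{eq:eta}
\chi(\Phi(\eta,b_c))=1,\qquad b_c+Nb_e=c,\qquad b_e=\eb_2(\eta).
\end{equation}
These are the equations of~\cite{lnp}, where $b_c$ and $b_e$ are written $\eb_c(\eta)$ and $\eb_e(\eta)$. In Sections~\ref{sec:source} and~\ref{sec:b2}, $\eta$ is a solution of~\eqref{eq:eta}.

\section{Analysis for a single source}\label{sec:source}

A \emph{path} is a right-continuous function $Z$ from $[0,\infty)$ to a finite set, with finitely many jumps in bounded intervals. We write $Z^u=Z(u+\cdot)$, and $\MM[F]$ for the integral of a functional $F$ against a measure $\MM$ on paths. Given a real function $\theta$ of the state, we call a finite measure $\MM$ \emph{$\theta$-stationary} if
\begin{equation}\label{eq:stat}
\MM\Bigl[e^{\int_0^t\theta_{Z(u)}du}\,F(Z^t)\Bigr]=\MM[F(Z)]
\end{equation}
for all $t\ge0$ and all measurable $F\ge0$. For $\theta=0$ this is ordinary stationarity. A product of such measures satisfies~\eqref{eq:stat} with the sum of their exponents: both sides are measures in $F$, and they agree on product sets.

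Let $Z$ be either the compensating source or a single ON-OFF source, and let $\sigma$, $\Omega$, $\tau$ and $p$ be defined for $Z$ as they were for $A$. Suppose that the matrix $\Phi_{ij}=\int e^{\theta_iy}\,d\Omega_{ij}(y)$ is finite and that $h\Phi=h$ for a positive vector $h$. Define
\begin{equation}\label{eq:cycle}
\MM_{\theta,h}[F]=\sum_i h_i\,E_i\int_0^\sigma e^{\theta_iu}F(Z^u)\,du .
\end{equation}
This measure has finite mass
\begin{equation}\label{eq:mass}
\MM_{\theta,h}[1]=\sum_i\frac{h_i}{\theta_i}\Bigl(\sum_j\Phi_{ij}-1\Bigr),
\end{equation}
where a term with $\theta_i=0$ is read as $h_i\tau_i$. One admissible choice is $\theta=0$ and $h_i=p_i/\tau_i$. It gives a probability measure, which we denote by $\MM_0$.

\begin{lemma}\label{lem:cycle}
The measure $\MM_{\theta,h}$ is $\theta$-stationary. It has a density with respect to $\MM_0$, whose value on a path that starts in $i$ and first jumps at time $x$, to $j$, is
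\begin{equation}\label{eq:f}
\frac{h_i\tau_i}{p_i}\,f_{ij}(x),\qquad\text{where}\quad
f_{ij}(x)=\frac{\int_{(x,\infty)}e^{\theta_i(y-x)}\,d\Omega_{ij}(y)}{\Omega_{ij}-\Omega_{ij}(x)} .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider bounded $F\ge0$. Put $E_h=\sum_ih_iE_i$ and $W(u)=e^{\int_0^u\theta_{Z(w)}dw}F(Z^u)$. The left and right sides of~\eqref{eq:stat} are $E_h\int_t^{\sigma+t}W$ and $E_h\int_0^\sigma W$, so their difference is $E_h\int_\sigma^{\sigma+t}W-E_h\int_0^tW$. It vanishes because $Z$ starts afresh at time $\sigma$:
\[
E_h\int_\sigma^{\sigma+t}W=\sum_{i,j}h_i\Phi_{ij}\,E_j\int_0^tW=E_h\int_0^tW<\infty .
\]

Next, let $F_{ij}(x)$ be the mean of $F$ over a path that stays in $i$ for a time $x$ and then continues as $Z$ started from $j$. In~\eqref{eq:cycle}, condition on $\sigma=y$ and $Z(\sigma)=j$, and substitute $x=y-u$. This gives
\[
\MM_{\theta,h}[F]=\sum_{i,j}\int_0^\infty F_{ij}(x)\Bigl\{h_i\int_{(x,\infty)}e^{\theta_i(y-x)}\,d\Omega_{ij}(y)\Bigr\}dx .
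\]
For $\MM_0$, the expression in braces is $(p_i/\tau_i)(\Omega_{ij}-\Omega_{ij}(x))$. The two expressions vanish together, and their ratio is~\eqref{eq:f}.
\end{proof}

For the compensating source, we take $\theta_i=\eta(\dot a_i-b_c)$. By~\eqref{eq:eta} and the Perron--Frobenius theorem, $\Phi(\eta,b_c)$ has a positive left eigenvector $h$ for the eigenvalue one. The mass~\eqref{eq:mass} is
\begin{equation}\label{eq:Hc}
H_c=\sum_{i\in\B}\frac{h_i}{\eta(\dot a_i-b_c)}\Bigl(\sum_{j\in\B}\Phi_{ij}(\eta,b_c)-1\Bigr),
\end{equation}
and the density lies between
\begin{equation}\label{eq:Xi}
\Xi_{\min}(i,j)=\frac{h_i\tau_i}{p_i}\inf_xf_{ij}(x)\qquad\text{and}\qquad
\Xi_{\max}(i,j)=\frac{h_i\tau_i}{p_i}\sup_xf_{ij}(x),
\end{equation}
where $x\ge0$ ranges over the points with $\Omega_{ij}(x)<\Omega_{ij}$.

For a source of Buffer~2, with states $0$ (off) and $1$ (on), we take $\theta_0=-\eta b_e$ and $\theta_1=\eta(R_2-b_e)$. With $\rho=\rho_2(\eta)$, equation~\eqref{eq:rho} gives $\Phi_{01}=1/\rho$ and $\Phi_{10}=\rho$, so we may use the left eigenvector $(1,1/\rho)$. The sojourn times are exponential, so $f_{ij}(x)=\Phi_{ij}$, and $\tau_i/p_i=(\alpha_2+\beta_2)/(\alpha_2\beta_2)$ in both states. The density therefore depends only on the initial state, and equals
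\[
d_1=\frac{\alpha_2+\beta_2}{\alpha_2\beta_2}\quad\text{(on)},\qquad
d_0=\frac{d_1}{\rho}=\frac{(\alpha_2+\beta_2)(R_2-b_e)}{b_e\alpha_2^2}\quad\text{(off)}.
\]
The mass is $(\beta_2d_1+\alpha_2d_0)/(\alpha_2+\beta_2)=R_2/(b_e\alpha_2)$.

\section{Analysis for Buffer~2}\label{sec:b2}

Now let $Z$ be the joint path of $A$ and the $N$ sources of Buffer~2. The net rate $r(t)$ in~\eqref{eq:S} is a function of $Z(t)$, so $S$ and $L$ are functionals of $Z$. Let $\PP$ be the product of the $N+1$ measures $\MM_0$, and let $\QQ$ be the product of the $N+1$ weighted measures just constructed. By~\eqref{eq:eta}, the exponents of the latter add up to
\[
\eta(\dot a_A-b_c)+\eta(R_2\varphi_2-Nb_e)=\eta r .
\]
Thus $\PP$ is stationary and $\QQ$ is $\eta r$-stationary. The mass of $\QQ$ is
\begin{equation}\label{eq:H}
H=\Bigl[\frac{R_2}{b_e\alpha_2}\Bigr]^NH_c .
\end{equation}
If $\varphi_2(0)=s$ and the first jump of $A$ is from $i$ to $j$, then, $\PP$-almost surely,
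\begin{equation}\label{eq:dens}
D(s)\,\Xi_{\min}(i,j)\le\frac{d\QQ}{d\PP}\le D(s)\,\Xi_{\max}(i,j),
\end{equation}
where
\begin{equation}\label{eq:D}
D(s)=d_1^sd_0^{N-s}=\Bigl[\frac{\alpha_2+\beta_2}{\alpha_2\beta_2}\Bigr]^s\Bigl[\frac{(\alpha_2+\beta_2)(R_2-b_e)}{b_e\alpha_2^2}\Bigr]^{N-s}.
\end{equation}

To connect these measures with the buffer level, fix $t>0$ and a measurable function $\psi\ge0$, and put
\[
G_w=r(0)\,\psi(S(w))\,\mathbf 1\{S>0\text{ on }(0,w]\},\qquad G=\int_0^tG_w\,dw .
\]
The functional $G$ is nonnegative, and it vanishes unless $r(0)>0$. Note that it does not depend on the parameter $v$ of the next lemma.

\begin{lemma}\label{lem:exit}
If $v\ge0$ and $\MM$ is $vr$-stationary, then
\[
\int_0^\infty\psi(y)\,e^{-vy}\,\MM\bigl[e^{vS(t)};\,L(t)>y\bigr]\,dy=\MM[G].
\]
\end{lemma}

\begin{proof}
Fix a path, and let $U$ be the set of $u\in[0,t)$ such that $S>S(u)$ on $(u,t]$. Since $S$ is continuous and piecewise linear, $U$ is a finite union of intervals on which $r>0$. The map $u\mapsto y=S(t)-S(u)$ is a bijection from $U$ onto $(0,L(t)]$: its inverse sends $y$ to the last time before $t$ at which $S$ equals $S(t)-y$. Changing variables, with $|dy|=r(u)\,du$, we obtain
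\[
\int_0^{L(t)}e^{v(S(t)-y)}\psi(y)\,dy
=\int_Ue^{vS(u)}\psi(S(t)-S(u))\,r(u)\,du
=\int_0^te^{vS(u)}G_{t-u}(Z^u)\,du .
\]
Integrate against $\MM$. By~\eqref{eq:stat}, the right side becomes $\int_0^t\MM[G_{t-u}]\,du=\MM[G]$.
\end{proof}

Comparing the cases $v=0$ and $v=\eta$ gives the theorem of~\cite{lnp}.

\begin{theorem}\label{thm:main}
Under the standing assumptions of Section~\ref{sec:model}, let $\eta>0$ solve~\eqref{eq:eta}. For $x>0$,
\[
K_*e^{-\eta x}\le\lim_{t\to\infty}P(Y(t)>x)\le K^*e^{-\eta x},
\]
where
\[
K_*=\frac{[R_2/(b_e\alpha_2)]^N\,H_c}{\max\limits_{s,(i,j)}D(s)\,\Xi_{\max}(i,j)},\qquad
K^*=\frac{[R_2/(b_e\alpha_2)]^N\,H_c}{\min\limits_{s,(i,j)}D(s)\,\Xi_{\min}(i,j)} .
\]
Here $H_c$, $\Xi$ and $D$ are given by~\eqref{eq:Hc}, \eqref{eq:Xi} and~\eqref{eq:D}, and the extrema are over $i,j\in\B$ and $1\le s\le N$ with $\dot a_i+sR_2>c$ and $\Omega_{ij}>0$.
\end{theorem}

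\begin{proof}
Denote the two denominators by $g_{\max}$ and $g_{\min}$. If $g_{\max}=\infty$ or $g_{\min}=0$, the corresponding bound is trivial, and the corresponding inequalities below are to be omitted.

In the notation of~\eqref{eq:dens}, the event $r(0)>0$ is $\dot a_i+sR_2>c$, and it forces $s\ge1$ because $\dot a_i\le c$. As $G$ vanishes outside this event,
\[
g_{\min}\,\PP[G]\le\QQ[G]\le g_{\max}\,\PP[G].
\]
Apply Lemma~\ref{lem:exit} to $\PP$ with $v=0$ and to $\QQ$ with $v=\eta$, take $\psi=\varepsilon^{-1}\mathbf 1_{(x,x+\varepsilon)}$, and let $\varepsilon\downarrow0$. By right-continuity in $y$,
\begin{equation}\label{eq:finite}
g_{\min}\,\PP(L(t)>x)\le e^{-\eta x}\,\QQ\bigl[e^{\eta S(t)};\,L(t)>x\bigr]\le g_{\max}\,\PP(L(t)>x).
\end{equation}

It remains to let $t\to\infty$. By the Markov property of $(X,\varphi_1,A)$, and of each ON-OFF source, at the time $u$ in~\eqref{eq:cycle}, $\PP$ is the law of $Z$ in the reference model started from a random state. We may take $Y(0)=0$, so that $Y=L$ and $\PP(L(t)>x)$ tends to the limit in the theorem. Moreover,
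\[
S(t)=X(0)-X(t)+\int_0^t\bigl(R_1\varphi_1(u)+R_2\varphi_2(u)-c\bigr)\,du\longrightarrow-\infty
\]
by~\eqref{eq:stable}, the ergodic theorem for finite Markov chains, and $X(t)\ge0$. The convergence holds $\PP$-almost surely, hence $\QQ$-almost everywhere. On $\{L(t)\le x\}$ we have $S(t)\le x$, so $\QQ[e^{\eta S(t)};\,L(t)\le x]\to0$ by bounded convergence. Finally, $\QQ[e^{\eta S(t)}]=H$ by~\eqref{eq:stat} with $F=1$. The middle term of~\eqref{eq:finite} therefore tends to $He^{-\eta x}$, and both bounds follow from~\eqref{eq:H}.
\end{proof}

\section{Existence of the decay rate}\label{sec:eta}

The constants of Theorem~\ref{thm:main} are defined only if~\eqref{eq:eta} has a solution. The existence argument in~\cite{lnp} presupposes that $\chi(\Phi(v,b))=1$ can be solved for $b$ at every $v>0$. We show that this is possible only up to a critical value $v^*$. Such a critical value is familiar from the effective bandwidth of the departures from a queue with constant capacity~\cite{dcw,cz}, and we use the standard exponential change of measure to locate it.

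From the equation $v=\alpha_k/(R_k-b)-\beta_k/b$, we see that $\eb_k(v)$ increases strictly and continuously from $R_k\beta_k/(\alpha_k+\beta_k)$ to $R_k$, and $\rho_k(v)$ from $1$ to $\infty$. By~\eqref{eq:stable} and $NR_k>c$, there is a unique $\eta_0>0$ with
\[
N\eb_1(\eta_0)+N\eb_2(\eta_0)=c .
\]
For the same reasons, the increasing function
\[
m(v)=\frac{NR_1\beta_1\rho_1(v)^2}{\alpha_1+\beta_1\rho_1(v)^2}
\]
takes the value $c$ at a unique point $v^*>0$.

\begin{proposition}\label{prop:eta}
Under the standing assumptions, \eqref{eq:eta} has a solution $\eta>0$ if and only if $m(\eta_0)\le c$. In that case the only solution is $\eta=\eta_0$.
\end{proposition}

\begin{proof}
Under a new law $P^v$, let the sources of Buffer~1 switch on at rate $\beta_1\rho_1(v)$ and off at rate $\alpha_1/\rho_1(v)$. Their total mean input rate is then $m(v)$. By~\eqref{eq:rho}, the likelihood ratio on $[0,t]$ with respect to the original law is
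\[
\rho_1(v)^{\varphi_1(t)-\varphi_1(0)}\exp\Bigl(v\int_0^t\bigl(R_1\varphi_1(u)-N\eb_1(v)\bigr)du\Bigr).
\]
Starting from $i\in\B$, the input up to time $\sigma$ is $\dot a_i\sigma+X(\sigma)-X(0)$. With $\kappa_{(x,n)}=e^{vx}\rho_1(v)^n$, it follows that
\begin{equation}\label{eq:tilt}
\kappa_i^{-1}\,\Phi_{ij}(v,b)\,\kappa_j=E_i^v\bigl[e^{v(N\eb_1(v)-b)\sigma};\ \sigma<\infty,\ A(\sigma)=j\bigr].
\end{equation}

Suppose first that $v\le v^*$. Then $\sigma<\infty$ almost surely under $P^v$. Indeed, sojourns at a boundary or within $(0,x^*)$ have exponentially bounded tails. Above $x^*$, the net input sampled at the returns of $\varphi_1$ to its initial value is a nondegenerate random walk with mean at most zero, so it is unbounded below. The row sums of~\eqref{eq:tilt} are therefore all greater than, equal to, or less than one, according as $b$ is less than, equal to, or greater than $N\eb_1(v)$. Hence $\chi(\Phi(v,b))=1$ if and only if $b=N\eb_1(v)$.

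Under $P^{v^*}$, some state $i_0$ with $\dot a_{i_0}=c$ has an infinite mean sojourn time. Otherwise all mean sojourn times would be finite, and the long-run output rate of Buffer~1 would be an average of the $\dot a_i$ with positive weights, hence less than $c$. But the buffer empties at arbitrarily large times, so this rate must equal the input rate $m(v^*)=c$.

Now suppose that $v>v^*$ and that $\Phi(v,b)$ is finite. Put $b^*=N\eb_1(v^*)$, and define $b'$ by $v^*(c-b')=v(c-b)$. The matrices $\Phi(v,b)$ and $\Phi(v^*,b')$ have the same row $i_0$. Since this row is finite and $E^{v^*}_{i_0}\sigma=\infty$, equation~\eqref{eq:tilt} forces $b'\ge b^*$. For every $i\in\B$, therefore,
\[
v(\dot a_i-b)=v^*(c-b')-v(c-\dot a_i)\le v^*(\dot a_i-b^*),
\]
with strict inequality when $\dot a_i<c$. By irreducibility, $\chi(\Phi(v,b))<\chi(\Phi(v^*,b^*))=1$.

Thus~\eqref{eq:eta} holds exactly when $\eta\le v^*$ and $c-N\eb_2(\eta)=N\eb_1(\eta)$.
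\end{proof}

In particular, for a given total capacity $c$, neither the existence nor the value of $\eta$ depends on $x^*$ or $c_1$.

As an example, take $N=1$, $R_1=R_2=3$, $\beta_1=\beta_2=1$, $\alpha_1=\alpha_2=\alpha$ and $c_1=c_2=1$. The standing assumptions hold for $\alpha>2$. By symmetry $\eb_1(\eta_0)=1$, so that
\[
\eta_0=\frac{\alpha}{2}-1,\qquad \rho_1(\eta_0)=\frac{\alpha}{2},\qquad m(\eta_0)=\frac{3\alpha}{\alpha+4}.
\]
For $2<\alpha\le8$, Theorem~\ref{thm:main} applies with $\eta=\alpha/2-1$. For $\alpha>8$ the system is stable, but~\eqref{eq:eta} has no solution and the constants of~\cite{lnp} are undefined.

\end{document}
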